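\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sched}{\textsf{PC-Scheduling}}
\newcommand{\ucap}{\textsf{PC-Capacity}}
\newcommand{\wcap}{\textsf{PC-Weighted-Capacity}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{Tight Bounds for Wireless Scheduling with Oblivious Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well wireless links can be scheduled in the physical (SINR)
model when the power of a sender depends only on the length of its link,
while the optimum may choose any powers. Halld\'orsson showed that one such
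oblivious rule, mean power, gives an $O(\log n\cdot\log\log\Delta)$-approximation
in fading metrics, for $n$ links whose lengths differ by a factor of at most
$\Delta$.

We replace the product by a sum and remove the condition on the metric. Fix
a path-loss exponent $\alpha>0$ and a threshold $\beta>1$, and assume no cap
on power. We give deterministic mean-power algorithms that approximate
scheduling and weighted capacity within $\log_2\log_2\Delta+O(\log n)$, and
unweighted capacity within $(1+o(1))\log_2\log_2\Delta$, in every metric space.

For general metrics and $n\ge2\log_2\log_2\Delta$, these ratios are optimal
among all power functions of link length, both in the order of the $\log n$
term and in the leading constant $1$. No regularity of the function is
assumed. For mean power, the first ratio is tight already in the plane when
$\alpha\le4$ and $2\log_2\log_2\Delta\le n\le\Delta$.
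\end{abstract}

\section{Introduction}

Power control lets more wireless links share a channel, but the best power
for one link depends on all the others. How much throughput is lost if each
sender sets its power by looking at its own link alone?

We ask this for three problems in the physical model. A set of links is
feasible if, for some choice of powers, all of them can transmit at once. In
\sched{} the given links are to be partitioned into few feasible sets. In
\ucap{} we want a largest feasible subset, and in \wcap{} a heaviest one. A
power assignment is \emph{oblivious} if a link of length $\ell$ receives
power $\phi(\ell)$, for a fixed positive function $\phi$. Our algorithms use
\emph{mean power}, $\phi(\ell)=\ell^{\alpha/2}$, and are always compared with
the optimum under unrestricted power control.

Halld\'orsson~\cite{H} proved that mean power approximates all three problems
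within $O(\log n\cdot\log\log\Delta)$ in \emph{fading} metrics, those whose
doubling dimension is less than $\alpha$. He also proved that
$\Omega(\log\log\Delta)$ is unavoidable for power functions satisfying a
growth condition. For scheduling and weighted capacity, the product has to
our knowledge remained the best bound for oblivious power in general
metrics. It has also remained the best bound for mean power in the plane when
$2<\alpha\le4$.

\subsection{Our Contributions}

We show that the two factors add. Throughout, $\alpha>0$ and $\beta>1$ are
constants, power is not capped, and $\lg=\log_2$.

\begin{theorem}\label{thm:main}
There are deterministic polynomial-time algorithms that use mean power and,
in every metric space, approximate
\begin{enumerate}
\item[(a)] \sched{} and \wcap{} within $\lg\lg\Delta+O(\log n)$;
\item[(b)] \ucap{} within $\lg\lg\Delta+O\big((\lg\lg\Delta)^{2/3}\big)$.
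\end{enumerate}
The hidden constants depend only on $\alpha$ and $\beta$.
\end{theorem}

For example, if the lengths are integers with polynomially many bits, the
earlier guarantee is $O(\log^2n)$ and ours is $O(\log n)$.

We give matching lower bounds. Say that $\phi$ \emph{loses a factor $W$} on a
linkset if the set is feasible and its links can be given non-negative
weights, of total at least $W$, so that each subset feasible under $\phi$
weighs at most $1$. Such a set needs at least $W$ slots under $\phi$, so it
bounds the ratios for both \sched{} and \wcap.

\begin{theorem}\label{thm:lower}
Fix $\eps>0$ and a dimension $m$. Let $n$ be sufficiently large, $\Delta\ge4$
and $n\ge2\lg\lg\Delta$. Among linksets with at most $n$ links and length
ratio at most $\Delta$, the following hold.
\begin{enumerate}
\item[(a)] If $\alpha<m$, every oblivious assignment loses a factor
$(1-\eps)\lg\lg\Delta+\Omega(\log n)$ on some linkset in $\R^m$.
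\item[(b)] If $\alpha\le4$ and $\Delta\ge n$, mean power loses a factor
$\lg\lg\Delta+\Omega(\log n)$ on some linkset in the plane.
\item[(c)] If $\Delta$ is sufficiently large, then for every oblivious $\phi$
there is a feasible set of at least $(1-\eps)\lg\lg\Delta$ links on the line,
no two of which can share a slot under $\phi$.
\end{enumerate}
\end{theorem}

Mean power is therefore asymptotically the best oblivious assignment for
general metrics, on all three problems. The leading constant $1$ does not
depend on $\alpha$ or $\beta$.

The algorithm of~\cite{H} splits the links into $\Theta(\log n)$ families by
length and pays $\log\log\Delta$ for each family. We proceed differently.
Section~\ref{sec:bounded} obtains the ratio $O(\log n+\log\Delta)$ in every
metric, by a potential argument that lets all length classes make progress in
the same slots. Section~\ref{sec:general} applies this to clusters of links
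whose lengths differ by $n^{O(1)}$. Seen from a much longer link, a whole
cluster is essentially a point. The $\lg\lg\Delta$ cost is then paid once for
the cluster, instead of once for each of its slots.

\subsection{Related Work}

Worst-case analysis in the SINR model began with Moscibroda and
Wattenhofer~\cite{MW}. Fangh\"anel, Kesselheim, R\"acke and
V\"ocking~\cite{FKRV} analyzed mean power for bidirectional links, and showed
that for directed links every oblivious assignment can lose a factor
$\Omega(n)$ when $\Delta$ is unrestricted.

For unweighted capacity in general metrics, Halld\'orsson and Mitra~\cite{HM}
obtained the ratio $O(\log n+\log\log\Delta)$ with mean power.
Halld\'orsson, Holzer, Mitra and Wattenhofer~\cite{HHMW} reduced it to
$O(\log\log\Delta)$. Passing to scheduling by repeated extraction, or to
weighted capacity by grouping weights, multiplies these ratios by $\log n$.
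The resulting $O(\log n\cdot\log\log\Delta)$ is the bound that
Theorem~\ref{thm:main}(a) improves. Part~(b) is a sharper analysis of their
greedy algorithm, run with a smaller threshold.

The closest later work is by Halld\'orsson and Tonoyan~\cite{HTprice}. In
fading metrics of dimension $m$, they approximate scheduling and weighted
capacity within $O(\log\log\Delta)$ using powers $\ell^{\tau\alpha}$ with
$m/\alpha<\tau<1$. In the plane this covers mean power only for $\alpha>4$.
They also show that their results fail in general metrics and for other
values of $\tau$. Those two observations are theirs. Our constructions
provide weighted versions whose losses add to the $\lg\lg\Delta$ term.

With unrestricted powers, Kesselheim~\cite{K11,K12} gave a constant-factor
approximation for \ucap, and hence $O(\log n)$ for the other two problems, in
all metrics. In fading metrics $O(\log^*\Delta)$ is known~\cite{HTgraphs}.
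Our subject is oblivious power, and we do not improve those ratios, nor the
order of the bound of~\cite{HTprice} where it applies.

\section{Notation and Preliminaries}

The input is a set $L$ of $n\ge2$ links in a space with metric $d$. Link $v$
has sender $s_v$, receiver $r_v$ and length $\ell_v=d(s_v,r_v)>0$. Senders
and receivers are called nodes. We let $\Delta$ be the largest ratio of two
lengths, raised to $4$ if it is smaller. Put $d_{wv}=d(s_w,r_v)$, and let
$\delta_{vw}$ be the least distance between a node of $v$ and a node of $w$.
Then
\begin{equation}\label{eq:tri}
\delta_{uw}\le\delta_{uv}+\ell_v+\delta_{vw}.
\end{equation}

Under powers $P$, the \emph{affectance} of $w$ on $v$ is
\[
a_w(v)=\frac{P_w}{P_v}\Big(\frac{\ell_v}{d_{wv}}\Big)^{\alpha}.
\]
A set $S$ is \emph{feasible under $P$} if
$\sum_{w\in S\setminus\{v\}}a_w(v)\le1/\beta$ for all $v\in S$, and
\emph{feasible} if this holds for some $P$. As in~\cite{H}, we omit noise.
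Our solutions satisfy the constraints strictly, so any noise can be overcome
by scaling up all powers. Running times count arithmetic operations on reals.

The assumption $\beta>1$ matters only for the leading constant in
Theorem~\ref{thm:main}. For $\beta'>\beta$, a set feasible at threshold
$\beta$ splits into $\lceil2\beta'/\beta\rceil^2$ sets feasible at threshold
$\beta'$~\cite{HW}, so the orders of magnitude hold for every fixed $\beta>0$.

Define the \emph{coupling} of two links by
\[
\mu_{vw}=\min\big\{1,\big(\sqrt{\ell_v\ell_w}/\delta_{vw}\big)^{\alpha}\big\},
\qquad \mu_{vv}=1 .
\]
Whenever $\mu_{vw}<1$, it bounds both $a_w(v)$ and $a_v(w)$ under mean power.
Call $X$ \emph{quiet} if $\sum_{w\in X\setminus\{v\}}\mu_{vw}\le1/(2\beta)$
for all $v\in X$. Quiet sets are feasible under mean power.

A link $v$ is in \emph{class} $i=i(v)$ if $2^i\le\ell_v<2^{i+1}$. For a
linkset $Y$, let $Y_i$ be its links of class $i$. For points $x,y,z$ put
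\[
g_i(x,y)=\big(1+2^{-i}d(x,y)\big)^{-\alpha},\qquad
V_i(Y,z)=\sum_{w\in Y_i}g_i(s_w,z).
\]
If $v$ and $w$ are both in class $i$, then $g_i(s_v,s_w)\le\mu_{vw}$. In the
other direction, let $\ell_v\le\ell_w$ and $i=i(w)$. Since
$d(s_v,s_w)\le\delta_{vw}+2\ell_w$ and $2^{-i}<2/\ell_w$,
\begin{equation}\label{eq:mug}
\mu_{vw}\le\min\{1,(\ell_w/\delta_{vw})^\alpha\}\le7^\alpha g_i(s_w,s_v).
\end{equation}

\begin{definition}
Let $c=\min\{1,\beta^{1/\alpha}-1\}$. A linkset $Y$ is
\begin{itemize}
\item \emph{separated} if $\delta_{vw}\ge c\min\{\ell_v,\ell_w\}$ for all
distinct $v,w\in Y$;
\item \emph{thin} if $\sum_{v\in Y'}V_i(Y',s_v)\le2|Y'|$ for every $i$ and
every $Y'\subseteq Y_i$;
\item \emph{sparse} if $V_i(Y,z)\le2^{\alpha+2}$ for every $i$ and every
point $z$.
\end{itemize}
\end{definition}

All three properties pass to subsets. The next lemma is all that our
algorithms need to know about an optimal solution. Its first half is a form
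of the independence property in~\cite{H}.

\begin{lemma}\label{lem:feasible}
Every feasible set is separated and thin.
\end{lemma}

\begin{proof}
Take two links of the set, with $\ell_v\le\ell_w$, and write
$\delta_{vw}=x\ell_v$. Under powers that make the set feasible,
\begin{equation}\label{eq:product}
\Big(\frac{\ell_v\ell_w}{d_{vw}d_{wv}}\Big)^\alpha=a_v(w)\,a_w(v)\le\beta^{-2}.
\end{equation}
If $\delta_{vw}$ is attained by two senders or two receivers, then
$d_{vw}d_{wv}\le(\delta_{vw}+\ell_v)(\delta_{vw}+\ell_w)$. Otherwise
$d_{vw}d_{wv}\le\delta_{vw}(\delta_{vw}+2\ell_w)$. Both bounds are at most
$(1+x)^2\ell_v\ell_w$, so $1+x\ge\beta^{1/\alpha}$. This proves separation.

Now let $v\ne w$ both be in class $i$. Each of $\ell_w/d_{vw}$ and
$\ell_v/d_{wv}$ is at least $(1+2^{-i}d(s_v,s_w))^{-1}$. The identity
in~\eqref{eq:product} and the AM--GM inequality give
$a_v(w)+a_w(v)\ge2g_i(s_v,s_w)$. For a subset $Y'$ of the class, the terms
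with $v\neq w$ in $\sum_{v,w\in Y'}g_i(s_v,s_w)$ thus total at most
$|Y'|/\beta$. The diagonal terms total $|Y'|$.
\end{proof}

In a general metric a feasible set need not be sparse
(Remark~\ref{rem:pointwise}), but half of it is. The combination of averaging
and a nearest-node argument below is familiar from~\cite{KV,HM,K12}. For a
thin set $Y$, let
\[
Y^\circ=\{v\in Y:\ V_{i(v)}(Y,s_v)\le4\}.
\]

\begin{lemma}\label{lem:half}
If $Y$ is thin, then $Y^\circ$ is sparse and contains at least half of each
$Y_i$.
\end{lemma}

\begin{proof}
The second claim is Markov's inequality. Given $i$ and $z$, let $v$ be a link
of class $i$ in $Y^\circ$ whose sender is nearest to $z$; if there is none,
then $V_i(Y^\circ,z)=0$. Every $w\in Y^\circ$ of class $i$ has
$d(s_w,s_v)\le2d(s_w,z)$. Hence
$V_i(Y^\circ,z)\le2^\alpha V_i(Y,s_v)\le2^{\alpha+2}$.
\end{proof}

Say that $w$ \emph{overlooks} $v$ if $\delta_{vw}+\ell_v\le c\,\ell_w/4$.

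\begin{lemma}\label{lem:longer}
Let $v$ be any link and $Y$ a linkset.
\begin{enumerate}
\item[(a)] If $Y$ is sparse, the links of $Y$ that have length at least
$\ell_v$ and do not overlook $v$ have total coupling $O(1)$ with $v$.
\item[(b)] Let $Y$ be separated, and let $w_1,\dots,w_t$ be its links that
overlook $v$, in order of length. Then $\ell_{w_j}\ge3^j\ell_v$ for all $j$,
and $\delta_{vw_j}\ge\delta_{w_{j-1}w_j}/2$ for $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a link $w$ has $\ell_v>c\ell_w/8$ or $\delta_{vw}>c\ell_w/8$. In
either case
\[
\mu_{vw}\le(8/c)^\alpha(\ell_v/\ell_w)^{\alpha/2}
\min\{1,(\ell_w/\delta_{vw})^\alpha\}.
\]
By~\eqref{eq:mug} and sparsity, class $i\ge i(v)$ contributes
$O(2^{-(i-i(v))\alpha/2})$. These terms sum to $O(1)$.

(b) By definition $\ell_{w_1}\ge4\ell_v$. For $u=w_{j-1}$ and $w=w_j$,
inequality~\eqref{eq:tri} gives
\[
c\ell_u\le\delta_{uw}\le c\ell_u/4+\delta_{vw}\le c(\ell_u+\ell_w)/4 .
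\]
The outer terms give $\ell_w\ge3\ell_u$. The first two inequalities give
$\delta_{vw}\ge3\delta_{uw}/4$.
\end{proof}

\section{Approximations for a Bounded Range of Lengths}\label{sec:bounded}

We first obtain the ratio $O(\log(n\Delta))$ with mean power. Outside fading
metrics, a single class of a feasible set can require $\Omega(\log n)$ slots
(Lemma~\ref{lem:coreA}). We therefore cannot afford to give each class its
own slots.

\subsection{The Greedy Scan}

We use the following procedure, essentially that of~\cite{HM,HHMW}, with a
parameter $0<\eps\le1/(4\beta)$.
\begin{quote}
$\Scan(R,\eps)$: Start with $X=\emptyset$. Go through the links $w\in R$ in
order of non-decreasing length, and add $w$ to $X$ if
$\sum_{v\in X}\mu_{vw}\le\eps$. Return $X$.
\end{quote}
Since $\mu_{ww}=1$, the output satisfies
\begin{equation}\label{eq:dominate}
\sum_{v\in X:\ \ell_v\le\ell_w}\mu_{vw}\ge\eps\qquad\text{for every }w\in R.
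\end{equation}
In any $X'\subseteq X$, the couplings of ordered pairs of distinct links
total at most $2\eps|X'|$. Hence $X$ is thin. Distinct links of $X$ have
coupling less than $1$, so $\delta_{vw}\ge\sqrt{\ell_v\ell_w}$ and $X$ is
separated.

\begin{lemma}\label{lem:split}
If $X=\Scan(R,\eps)$, then $X^\circ$ can be partitioned into $O(1)$ quiet
sets in polynomial time.
\end{lemma}

\begin{proof}
Fix $v\in X^\circ$ and apply Lemma~\ref{lem:longer} to $Y=X^\circ$, which is
sparse and separated. For $j\ge2$ we have
$\delta_{vw_j}\ge\frac12\sqrt{\ell_{w_{j-1}}\ell_{w_j}}$, and so
\[
\mu_{vw_j}\le2^\alpha(\ell_v/\ell_{w_{j-1}})^{\alpha/2}
\le2^\alpha3^{-(j-1)\alpha/2}.
\]
Together with $\mu_{vw_1}\le1$ and part~(a), this shows that the links of
$X^\circ$ scanned after $v$ have total coupling at most a constant $C$ with
$v$.

Open $\lceil4\beta C\rceil$ parts. Go through $X^\circ$ in reverse scan
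order, putting each link in the part with which its total coupling is
currently least. Within its part, a link has coupling at most $1/(4\beta)$
with the links scanned after it, and at most $\eps\le1/(4\beta)$ with those
scanned before it.
\end{proof}

\subsection{Scheduling and Weighted Capacity}

\begin{proposition}\label{prop:sched}
There is a polynomial-time algorithm that partitions any union of $k$ thin
sets, with at most $n$ links and length ratio at most $\Delta$, into
$O(k\log(n\Delta))$ quiet sets. It does not need to know $k$ or the thin sets.
\end{proposition}

\begin{proof}
Let $\eps=1/(4\beta)$, and let $R$ denote the links that remain. In each
round, compute $X=\Scan(R,\eps)$, output the $O(1)$ sets of
Lemma~\ref{lem:split}, and delete $X^\circ$ from $R$.

We measure progress by $\Phi(Y)=\sum_i2^{-i}|Y_i|$. By Lemma~\ref{lem:half},
$\Phi(Y^\circ)\ge\Phi(Y)/2$ for thin $Y$. Partition the current $R$ into $k$
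thin sets, and let $U$ be the union of the sets $S^\circ$ over the parts $S$.
Then $\Phi(U)\ge\Phi(R)/2$, and $V_i(U,z)\le2^{\alpha+2}k$ for all $i$ and
$z$. Multiply~\eqref{eq:dominate} by $2^{-i(w)}$, sum over $w\in U$, and
apply~\eqref{eq:mug}:
\[
\frac\eps2\,\Phi(R)
\le\sum_{v\in X}\ \sum_{i\ge i(v)}2^{-i}\,7^\alpha V_i(U,s_v)
\le7^\alpha2^{\alpha+3}k\,\Phi(X)
\le7^\alpha2^{\alpha+4}k\,\Phi(X^\circ).
\]
Each round thus removes an $\Omega(1/k)$ fraction of $\Phi(R)$, and in
particular at least one link. While $R$ is non-empty, $\Phi(R)$ is at least
$1/(2n\Delta)$ times its initial value. So there are $O(k\log(n\Delta))$
rounds.
\end{proof}

\begin{proposition}\label{prop:weight}
Given at most $n$ links with length ratio at most $\Delta$ and positive
weights $\omega$, one can find in polynomial time a quiet set $X$ such that
$\omega(S)=O(\log(n\Delta))\,\omega(X)$ for every feasible subset $S$.
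\end{proposition}

\begin{proof}
Start with $Y=\emptyset$ and go through the links in order of non-increasing
weight. Add $w$ to $Y$ if $V_{i(w)}(Y,s_w)\le1/2$. The resulting set is thin.

Fix a class $i$ and a number $\theta\ge0$. Let $S'$ and $Y'$ consist of the
links of class $i$ and weight greater than $\theta$ in $S$ and in $Y$,
respectively. Every $w\in S'$, whether accepted or rejected, has
$V_i(Y',s_w)>1/2$. Summing over $(S')^\circ$ and using
Lemmas~\ref{lem:feasible} and~\ref{lem:half},
\[
|S'|/4\le\sum_{v\in Y'}V_i\big((S')^\circ,s_v\big)\le2^{\alpha+2}|Y'|.
\]
Integrating over $\theta$ and summing over $i$ gives
$\omega(S)\le2^{\alpha+4}\omega(Y)$. Apply Proposition~\ref{prop:sched} to
$Y$, with $k=1$, and return the heaviest part.
\end{proof}

\section{Approximations for Arbitrary Lengths}\label{sec:general}

We now prove Theorem~\ref{thm:main}. Section~\ref{sec:clusters} groups the
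links into clusters, and the two subsections after it combine the solutions
found within clusters. Unweighted capacity is treated directly in
Section~\ref{sec:unweighted}.

\subsection{Clusters and Guards}\label{sec:clusters}

Scale so that the shortest length is $1$, and put
\[
\kappa=(2\beta n)^{1/\alpha},\qquad \Lambda=2(4n\kappa/c)^2=n^{O(1)}.
\]
Two links are \emph{close} if $\delta_{vw}<\kappa\sqrt{\ell_v\ell_w}$. Links
that are not close have coupling at most $1/(2\beta n)$.

For $b\ge1$, \emph{band} $b$ consists of the links with lengths in
$[\Lambda^{b-1},\Lambda^b)$. Join two links of band $b$ if
$\delta_{vw}\le\kappa\Lambda^b$, and call the connected components
\emph{clusters}. Close links of the same band lie in the same cluster. A
\emph{guard} of a cluster $Z$ in band $b$ is a link of band $b+2$ or higher
that is close to some link of $Z$.

Part~(b) of the next lemma extends the doubly exponential growth argument
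of~\cite[Lemma~4.4]{H} from one link to a whole cluster.

\begin{lemma}\label{lem:guards}
Let $Z$ be a cluster in band $b$.
\begin{enumerate}
\item[(a)] The links of band $b+1$ that are close to some link of $Z$ all lie
in one cluster.
\item[(b)] A feasible set contains at most $G=1+\lg\lg\Delta$ guards of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two links of $Z$ are connected by a path of at most $n$ links, so any two
nodes of $Z$ are within distance $2n\kappa\Lambda^b$. Let $u$ and $w$ be
links of higher bands, each close to some link of $Z$, with
$\ell_u\le\ell_w$. Since $\ell_w\ge\Lambda^b$,
\begin{equation}\label{eq:twoguards}
\delta_{uw}\le2\kappa\sqrt{\Lambda^b\ell_w}+2n\kappa\Lambda^b
\le4n\kappa\sqrt{\Lambda^b\ell_w}
=c\sqrt{\Lambda^{b+1}\ell_w/2}.
\end{equation}
If both links are in band $b+1$, this is at most $\Lambda^{b+1}$, so they are
joined. This proves~(a).

For a guard $w$, put $\lambda_w=2\ell_w/\Lambda^{b+1}$, so that
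$2\le\lambda_w\le\Delta$. If $u$ and $w$ are distinct guards in a feasible
set, then $\delta_{uw}\ge c\ell_u$, and~\eqref{eq:twoguards} gives
$\lambda_w\ge\lambda_u^2$. A feasible set with $t\ge1$ guards therefore has
$2^{2^{t-1}}\le\Delta$.
\end{proof}

The cluster in part~(a), if there is one, is the \emph{parent} of $Z$, and
$Z$ is its \emph{child}.

\begin{lemma}\label{lem:combine}
Suppose that for each cluster $Z$ that $X$ meets, $X\cap Z$ is quiet and $X$
contains no guard of $Z$ and no link of the parent of $Z$. Then $X$ is
feasible under mean power.
\end{lemma}

\begin{proof}
No two links of $X$ from different clusters are close. So the total coupling
of a link with the rest of $X$ is at most
$1/(2\beta)+(n-1)/(2\beta n)<1/\beta$.
\end{proof}

A cluster has length ratio at most $\Lambda$. Fix $\rho=O(\log n)$ such that,
on any cluster, Proposition~\ref{prop:sched} produces at most $\rho k$ sets
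and Proposition~\ref{prop:weight} has ratio at most $\rho$.

\subsection{Scheduling}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for \sched]
Let $k$ be the optimal number of slots. By Lemma~\ref{lem:feasible}, each
cluster is a union of $k$ thin sets, so we can partition it into at most
$\rho k$ quiet sets.

Process the clusters from the highest band down. Give the quiet sets of a
cluster $Z$ distinct slots, namely the lowest-numbered slots that hold no
guard of $Z$ and no link of its parent. By Lemma~\ref{lem:combine}, every
slot is feasible under mean power.

The parent occupies at most $\rho k$ slots. Lemma~\ref{lem:guards}(b),
applied to each optimal slot, shows that $Z$ has at most $Gk$ guards in all.
So no slot number exceeds $(G+2\rho)k=(\lg\lg\Delta+O(\log n))\,k$.
\end{proof}

\subsection{Weighted Capacity}

We adapt the two-pass local ratio method of~\cite{ADK,YB}. It is applied
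in~\cite{H} to individual links, and here to clusters.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for \wcap]
The first pass goes from the lowest band up and gives each cluster $Z$ a
value $y_Z\ge0$. For $v\in Z$, define the residual weight
\[
\omega'(v)=\omega(v)-\sum_{Z':\ v\text{ guards }Z'}y_{Z'} .
\]
Let $X_Z$ be the quiet set that Proposition~\ref{prop:weight} finds, with
weights $\omega'$, among the links of $Z$ of positive residual weight. It is
empty if there are no such links. Set
\[
y_Z=\max\Big\{0,\ \omega'(X_Z)-\sum_{Z'\text{ child of }Z}y_{Z'}\Big\}.
\]

The second pass goes from the highest band down, starting with $X=\emptyset$.
We \emph{select} $Z$, and add $X_Z$ to $X$, if $y_Z>0$, no parent of $Z$ has
been selected, and $X$ contains no guard of $Z$. By Lemma~\ref{lem:combine},
the output $X$ is feasible under mean power.

Let $y=\sum_Zy_Z$. For a selected cluster $Z$,
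\[
\omega(X_Z)=y_Z+\sum_{Z'\text{ child of }Z}y_{Z'}
+\sum_{v\in X_Z}\ \sum_{Z':\ v\text{ guards }Z'}y_{Z'} .
\]
Every cluster of positive value is selected, has a selected parent, or has a
guard in $X$. Summing over the selected clusters gives $\omega(X)\ge y$.

Now let $S$ be feasible. Lemma~\ref{lem:guards}(b) and the choice of $X_Z$
give
\[
\omega(S)\le Gy+\sum_Z\omega'(S\cap Z)\le Gy+\rho\sum_Z\omega'(X_Z)
\le(G+2\rho)\,y .
\]
The last step uses the definition of $y_Z$ and the fact that each cluster has
at most one parent.
\end{proof}

\subsection{Unweighted Capacity}\label{sec:unweighted}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eps=(\lg\lg\Delta)^{-1/3}/(8\beta)$ and $X=\Scan(L,\eps)$. Output the
quiet set $X'$ of those links of $X$ whose total coupling with the rest of
$X$ is at most $1/(2\beta)$. These totals average at most $2\eps$ over $X$,
so at most $4\beta\eps|X|\le|X|/2$ links are discarded. Hence
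$|X|\le(1+8\beta\eps)|X'|$.

Let $S$ be feasible. For each $v\in X$, list the links $w_1,\dots,w_t$ of $S$
that overlook $v$ in order of length, and put
$\lambda_j=\lg(\ell_{w_j}/\ell_v)$. By Lemma~\ref{lem:longer}(b),
$j\le\lambda_j\le\lg\Delta$. Let $v$ \emph{mark} $w_1$, and every $w_j$ with
$j\ge2$ and $\lambda_j\ge(2-\eps)\lambda_{j-1}$. It marks at most
$1+\lg\lg\Delta/\lg(2-\eps)$ links. For any other $w_j$, we use
$\delta_{vw_j}\ge c\,\ell_{w_{j-1}}/2$ to get
\[
\mu_{vw_j}\le(2/c)^\alpha\,2^{\alpha(\lambda_j-2\lambda_{j-1})/2}
\le(2/c)^\alpha\,2^{-\alpha\eps(j-1)/2}.
\]
These couplings sum to $O(1/\eps)$.

Let $U$ be the set of links of $S$ that no $v\in X$ marks. It is thin.
Summing~\eqref{eq:dominate} over $U^\circ$ and using
Lemma~\ref{lem:longer}(a),
\[
\eps|U|/2\le\sum_{v\in X}\ \sum_{w\in U^\circ:\ \ell_w\ge\ell_v}\mu_{vw}
=O(|X|/\eps).
\]
Thus $|S|\le\big((1+O(\eps))\lg\lg\Delta+O(\eps^{-2})\big)|X|$. The claim
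follows from the choice of $\eps$.
\end{proof}

\section{Constructions}

The instances for Theorem~\ref{thm:lower} have two parts. A core forces a
loss of $\Omega(\log n)$. Around it we build a tower of long links, each of
which must be alone in its slot. Constants in this section may also depend on
the dimension $m$.

Given powers $P$, write $p_v=P_v^{1/\alpha}$ and $q_v=\ell_v/p_v$, so that
\[
a_w(v)=(p_wq_v/d_{wv})^\alpha .
\]
The \emph{extent} of a linkset in $\R^m$ with given powers is the least
$\sigma$ such that all nodes are within distance $\sigma$ of the origin and
$p_wq_v\le\sigma$ for all $v,w$. In particular, no length exceeds $\sigma$. A
\emph{core} is a set of at most $n/2$ links, the shortest of length $1$,
together with powers under which the extent is $n^{O(1)}$ and every link has
total affectance at most $1/(2\beta)$. Let $e_1$ be the first unit vector.

\subsection{Cores}

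The two lemmas below concern the two situations identified
in~\cite{HTprice}: a metric that is not fading, and a power exponent that is
too small for the dimension.

\begin{lemma}\label{lem:coreA}
If $\alpha<m$, there is a core of unit-length links in $\R^m$ on which
uniform power loses a factor $\Omega(\log n)$.
\end{lemma}

\begin{proof}
Let $A$ be a large constant and $D_t=A2^{mt/\alpha}$. For $t=1,\dots,N$, group
$t$ has $2^{mt}$ links, with senders at the points $D_t(e_1+2^{-t}x)$ for
$x\in\{0,\dots,2^t-1\}^m$. Each receiver is $r_v=s_v+e_1$. We can take
$N=\Theta(\log n)$.

Senders in group $t$ are at least $2^{-t}D_t\ge A$ apart. Senders in groups
$s<t$ are at least $(1-2^{1-m/\alpha})D_t$ apart. For large $A$, it follows
that $d_{wv}\ge d(s_w,s_v)/2$ whenever $w\ne v$. So for $v$ in group $s$,
\[
\sum_{w\ne v\text{ in group }t}d_{wv}^{-\alpha}
=O\big(2^{mt}/D_{\max(s,t)}^\alpha\big),
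\]
with a constant independent of $A$. For $s=t$ this uses
$\sum_{0<\|x\|_\infty<2^t}\|x\|^{-\alpha}=O(2^{t(m-\alpha)})$, where $x$
ranges over integer vectors. Give group $t$ power $2^{-mt/2}$. Its affectance
on $v$ is then $O(A^{-\alpha}2^{-m|s-t|/2})$, and the sum over $t$ is at most
$1/(2\beta)$ for large $A$. The extent is $2^{O(N)}=n^{O(1)}$.

Give each link of group $t$ weight $2^{-mt}$, for a total of $N$. Let $X$ be
feasible under uniform power, and let $v\in X$ lie in the lowest group that
$X$ meets. Any other $w\in X$, say in group $t$, has $d_{wv}\le(m+2)D_t$.
Hence $a_w(v)\ge((m+2)A)^{-\alpha}\omega(w)$, and feasibility at $v$ gives
$\omega(X)=O(1)$. Rescaling the weights finishes the proof.
\end{proof}

\begin{remark}\label{rem:pointwise}
Here a link of the first group has total coupling $\Omega(\log n)$ with a
feasible set of links of its own length. This is why we pass from $Y$ to
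$Y^\circ$ in the upper bounds. The example also shows that the pointwise
bound in Theorem~3 of the arXiv version of~\cite{HHMW} needs a restriction on
the metric. We do not use that bound, and their capacity ratio for mean power
follows from Theorem~\ref{thm:main}(b).
\end{remark}

\begin{lemma}\label{lem:coreB}
If $m<\alpha\le2m$, there is a core in $\R^m$, with length ratio at most $n$,
on which mean power loses a factor $\Omega(\log n)$.
\end{lemma}

\begin{proof}
Let $\theta=(\alpha-m)/(4\alpha)$. We will choose a large integer constant
$B$ and a small constant $\eta\le1/4$. For $t=0,\dots,N-1$, each point
$x\in B^t\mathbb Z^m\cap[0,B^{N-1})^m$ gives a \emph{candidate} of level $t$,
with sender $x$ and receiver $x+\eta B^te_1$. Its \emph{cell} is
$x+[0,B^t)^m$, and its weight is the fraction of $[0,B^{N-1})^m$ that the
cell covers. Each level has total weight $1$. We can take $N=\Theta(\log n)$
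with at most $n/2$ candidates, and then $B^{N-1}\le n$.

For $s<t$ let $R_{st}=B^{t-\theta(t-s)}$, which lies in $[B^s,B^t]$. Delete a
candidate $v$ of level $s$ if $\delta_{vw}<R_{st}$ for some candidate $w$ of
a level $t>s$. One such $w$ deletes at most $2(5R_{st}/B^s)^m$ candidates of
level $s$, and these weigh at most $2\cdot5^mB^{-\theta m(t-s)}\omega(w)$.
For large $B$, every level therefore keeps weight at least $1/2$.

Give the surviving links the powers $P_v=\ell_v^\gamma$, where
$\gamma=(\alpha+m)/2$. Since $\alpha>m$, for any point $z$ the sum of
$\|x-z\|^{-\alpha}$ over $x\in h\mathbb Z^m$ with $\|x-z\|\ge R$ is
$O(h^{-m}R^{m-\alpha})$ if $R\ge h$, and $O(R^{-\alpha})$ if $R\le h$. Let
$u=t-s>0$. The affectance of level $s$ on a link of level $t$ is at most
\[
B^{-\gamma u}(\eta B^t)^\alpha\cdot O\big(B^{-ms}R_{st}^{m-\alpha}\big)
=O\big(\eta^\alpha B^{-u(\alpha-m)(1/2-\theta)}\big).
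\]
The affectance of level $t$ on a link of level $s$ is at most
\[
B^{\gamma u}(\eta B^s)^\alpha\cdot O\big(R_{st}^{-\alpha}\big)
=O\big(\eta^\alpha B^{-u(\alpha-m)/4}\big).
\]
A link's own level contributes $O(\eta^\alpha)$. Since $\theta<1/4$, the
total is $O(\eta^\alpha)$, which is at most $1/(2\beta)$ for small $\eta$.
After scaling by $1/\eta$, the shortest length is $1$ and the extent is
$O(n)$.

Let $X$ be feasible under mean power, and let $v\in X$ have level $t$.
Suppose that another link $w\in X$ has its cell inside the cell of $v$. Its
level is some $s<t$, and $d_{wv}/\ell_v\le\sqrt m/\eta$. As $\alpha/2\le m$,
\[
a_w(v)\ge(\eta/\sqrt m)^\alpha B^{-(t-s)\alpha/2}
\ge(\eta/\sqrt m)^\alpha\,\omega(w)/\omega(v).
\]
So the links of $X$ whose cells lie in the cell of $v$ weigh $O(\omega(v))$.
The maximal cells of links of $X$ are disjoint, hence $\omega(X)=O(1)$. The
total weight is at least $N/2$.
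\end{proof}

\subsection{Towers}

Chains of rapidly growing links are the standard hard instances for oblivious
power~\cite{FKRV,H}. We need a version in which the direction of every link
can be chosen freely.

Fix a core of extent at most $J$, where $2\le J=n^{O(1)}$. Recall that
$\kappa=(2\beta n)^{1/\alpha}$, and choose $K=n^{O(1)}$ with
\[
K\ge(\kappa^2+2)J\qquad\text{and}\qquad(1+1/K)^\alpha<\beta .
\]
Given integers $h_0<h_1<\dots<h_t$ with $t\le n/2$, put $z_j=K^{2h_j}$. The
\emph{tower} on these integers is built as follows. Scale the core by $z_0$.
Then, for $j=1,\dots,t$, add a link $u_j$ of length $z_j$ on the first axis.
Its \emph{near} end is at $x_j=(\kappa^2+1)Jz_{j-1}$ and its \emph{far} end
is at $x_j+z_j$. Either end may be the sender. The links \emph{before} $u_j$
are those of the core and $u_1,\dots,u_{j-1}$.

\begin{lemma}\label{lem:tower}
For every choice of directions, the tower is feasible. Each node of a link
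before $u_j$ is within distance $Kz_{j-1}$ of the near end of $u_j$, and
within distance $(1+1/K)z_j$ of both ends.
\end{lemma}

\begin{proof}
Keep the powers of the core. We assign the other powers in order, maintaining
that the links before $u_j$ have extent at most $\sigma=Jz_{j-1}$. The
distance bounds follow from this invariant and $z_j\ge K^2z_{j-1}$.

Let $\bar p$ and $\bar q$ be the largest values of $p_v$ and $q_v$ so far, so
that $\bar p\bar q\le\sigma$. The earlier nodes are at distance at least
$\kappa^2\sigma$ from the near end of $u_j$, and at least $z_j$ from its far
end. If the sender is near, set $p_{u_j}=\kappa\bar p$, so that
$q_{u_j}=z_j/(\kappa\bar p)\ge\bar q$. For every earlier link $v$,
\[
a_{u_j}(v)\le\Big(\frac{\kappa\bar p\bar q}{\kappa^2\sigma}\Big)^\alpha
\le\kappa^{-\alpha},\qquad
a_v(u_j)\le\Big(\frac{\bar p\,q_{u_j}}{z_j}\Big)^\alpha=\kappa^{-\alpha}.
\]
If the receiver is near, set $q_{u_j}=\kappa\bar q$ and argue symmetrically.
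In both cases the new value of $\bar p\bar q$ is $z_j$, and all nodes are
within $2z_j\le Jz_j$ of the origin. So the invariant is maintained. In the
end, every link has total affectance at most
$1/(2\beta)+n\kappa^{-\alpha}=1/\beta$.
\end{proof}

For an arbitrary function $\phi$, we must choose the lengths from a set on
which $\phi$ is well ordered. The next lemma, proved in the appendix, shows
that this costs little.

\begin{lemma}\label{lem:dense}
For every $\eps>0$ there is a $T_0$ with the following property. If $T\ge T_0$
and $H\subseteq\{0,\dots,2^T-1\}$ has at least $2^T/T$ elements, then $H$
contains $h_0<h_1<\dots<h_t$ with $t\ge(1-\eps)T$ and
\begin{equation}\label{eq:double}
h_j-h_0\ge2(h_{j-1}-h_0)+1\qquad(1\le j\le t).
\end{equation}
\end{lemma}

Condition~\eqref{eq:double} says exactly that $z_jz_0\ge(Kz_{j-1})^2$. It
also implies $h_t-h_0\ge2^t-1$, so that $t\le T$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
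Let $T$ be the largest positive integer with $K^{2^{T+1}}\le\Delta$, or $0$
if there is none. Then
\[
\lg\lg\Delta-O(\log\log n)\le T\le\lg\lg\Delta\le n/2 .
\]
Consider a tower with $t\le T$, on integers from $\{0,\dots,2^T-1\}$. It has
at most $n$ links, and its length ratio is at most $\Delta$ if that of its
core is.

Say that two links \emph{conflict} if they cannot share a slot under $\phi$.
Suppose that each $u_j$ conflicts with every link before it, and that $\phi$
loses a factor $W$ on the scaled core. Giving each $u_j$ weight $1$ shows
that $\phi$ loses a factor $t+W$ on the tower. It remains to arrange the
conflicts.

\smallskip
(b) For $\alpha<2$, take the core from Lemma~\ref{lem:coreA} with $m=2$.
Otherwise take it from Lemma~\ref{lem:coreB}, with $m=1$ if $\alpha=2$ and
$m=2$ if $2<\alpha\le4$. Let $t=T$ and $h_j=2^j-1$, which
satisfies~\eqref{eq:double}, and make every near end a sender. Under mean
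power, the affectance of $u_j$ on each earlier link is at least
$(\sqrt{z_jz_0}/(Kz_{j-1}))^\alpha\ge1>1/\beta$. The loss is
$T+\Omega(\log n)$, which is $\lg\lg\Delta+\Omega(\log n)$ for large $n$.

\smallskip
(a) Take the core from Lemma~\ref{lem:coreA}. Its links have equal lengths,
so $\phi$ acts on any scaled copy as uniform power. If $T<T_0$, use the core
alone. Otherwise put $p(h)=\phi(K^{2h})^{1/\alpha}$ and $q(h)=K^{2h}/p(h)$.
Define a partial order on $\{0,\dots,2^T-1\}$ by
\[
h\preceq h'\quad\text{if}\quad p(h)\le p(h')\ \text{ and }\ q(h)\le q(h').
\]
Note that $h\preceq h'$ implies $h\le h'$.

Suppose first that there is an antichain $h_0<\dots<h_T$. Build the tower on
it, with any directions. For $i<j$ we have $p(h_i)>p(h_j)$ or
$q(h_i)>q(h_j)$. So one of $p(h_i)q(h_j)$ and $p(h_j)q(h_i)$ exceeds $z_j$.
By Lemma~\ref{lem:tower}, one of the two affectances between $u_j$ and any
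earlier link exceeds $(1+1/K)^{-\alpha}>1/\beta$.

Otherwise, Dilworth's theorem gives a chain $H$ with at least $2^T/T$
elements. Build the tower on the sequence that Lemma~\ref{lem:dense} finds in
$H$. For each $j\ge1$,
\[
\big(p(h_j)q(h_0)\big)\cdot\big(p(h_0)q(h_j)\big)=z_jz_0\ge(Kz_{j-1})^2 .
\]
If the first factor is at least $Kz_{j-1}$, make the near end of $u_j$ its
sender. Since $q(h_i)\ge q(h_0)$ for all $i$, the link $u_j$ then has
affectance at least $1$ on every earlier link. If not, the second factor is
at least $Kz_{j-1}$, and we make the near end the receiver. Since
$p(h_i)\ge p(h_0)$, every earlier link then has affectance at least $1$ on
$u_j$.

In all cases $t\ge(1-\eps)T-T_0$. For large $n$, the loss $t+\Omega(\log n)$
is $(1-\eps)\lg\lg\Delta+\Omega(\log n)$.

\smallskip
(c) We may assume $n=\lceil2\lg\lg\Delta\rceil$, so that
$T=(1-o(1))\lg\lg\Delta$. Repeat the construction of~(a) on the line, with a
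single link as the core and $\eps/2$ in place of $\eps$.
\end{proof}

\section{Conclusions}

In general metrics, the price of oblivious power for scheduling and weighted
capacity is $(1+o(1))\lg\lg\Delta+\Theta(\log n)$ when $n\ge2\lg\lg\Delta$,
and mean power attains it. Two questions remain for Euclidean space. At the
critical exponent $\alpha=m$, neither Theorem~\ref{thm:lower}(a) nor the
algorithm of~\cite{HTprice} applies, and we do not know the best oblivious
ratio. For $\alpha>m$, it would be interesting to know whether some oblivious
assignment attains $(1+o(1))\lg\lg\Delta$ with no dependence on $n$.

\begin{thebibliography}{99}

\bibitem{ADK}
K.~Akcoglu, J.~Aspnes, B.~DasGupta, and M.-Y.~Kao.
Opportunity-cost algorithms for combinatorial auctions.
In \emph{Computational Methods in Decision-Making, Economics and Finance},
pages 455--479. Kluwer, 2002.

\bibitem{FKRV}
A.~Fangh\"anel, T.~Kesselheim, H.~R\"acke, and B.~V\"ocking.
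Oblivious interference scheduling. In \emph{PODC}, 2009.

\bibitem{H}
M.~M.~Halld\'orsson. Wireless scheduling with power control.
\emph{ACM Transactions on Algorithms}, 9(1), 2012. arXiv:1010.3427.

\bibitem{HHMW}
M.~M.~Halld\'orsson, S.~Holzer, P.~Mitra, and R.~Wattenhofer.
The power of non-uniform wireless power. In \emph{SODA}, 2013. arXiv:1210.3371.

\bibitem{HM}
M.~M.~Halld\'orsson and P.~Mitra.
Wireless capacity with oblivious power in general metrics.
In \emph{SODA}, 2011. arXiv:1010.4249.

\bibitem{HTgraphs}
M.~M.~Halld\'orsson and T.~Tonoyan.
How well can graphs represent wireless interference?
In \emph{STOC}, 2015. arXiv:1411.1263.

\bibitem{HTprice}
M.~M.~Halld\'orsson and T.~Tonoyan.
The price of local power control in wireless scheduling.
In \emph{FSTTCS}, 2015. arXiv:1502.05279.

\bibitem{HW}
M.~M.~Halld\'orsson and R.~Wattenhofer.
Wireless communication is in APX. In \emph{ICALP}, 2009.

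\bibitem{K11}
T.~Kesselheim. A constant-factor approximation for wireless capacity
maximization with power control in the SINR model.
In \emph{SODA}, 2011. arXiv:1007.1611.

\bibitem{K12}
T.~Kesselheim. Approximation algorithms for wireless link scheduling with
flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.

\bibitem{KV}
T.~Kesselheim and B.~V\"ocking.
Distributed contention resolution in wireless networks. In \emph{DISC}, 2010.

\bibitem{KR}
P.~Koskela and S.~Rohde. Hausdorff dimension and mean porosity.
\emph{Mathematische Annalen}, 309:593--609, 1997.

\bibitem{MW}
T.~Moscibroda and R.~Wattenhofer.
The complexity of connectivity in wireless networks. In \emph{INFOCOM}, 2006.

\bibitem{YB}
Y.~Ye and A.~Borodin. Elimination graphs. In \emph{ICALP}, 2009.

\end{thebibliography}

\appendix
\section{Doubling Sequences in Dense Sets}

A set that has holes at many scales around each of its points must be small.
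We use a discrete form of this principle, which is familiar from the study of
mean porosity~\cite{KR}.

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Fix an integer $a\ge3$ and let $\gamma=2^{-a}$. A \emph{scale} is an integer
$s$ with $2a\le s\le T$. For an integer $x\ge0$, let $I_s(x)$ be the block of
integers $x'$ with $\lfloor x'/2^s\rfloor=\lfloor x/2^s\rfloor$. It splits
into $\gamma^{-2}$ consecutive \emph{sub-blocks} of size $\gamma^22^s$.

Call $s$ \emph{late} for $x$ if $x$ is among the last $\gamma2^s$ elements of
$I_s(x)$. If we translate $H$ by a uniformly random integer in $[0,2^T)$,
each element has at most $\gamma T$ late scales in expectation. The
conclusion of the lemma is invariant under translation. So we may assume that
$H\subseteq[0,2^{T+1})$ and that at least half of its elements have at most
$2\gamma T$ late scales.

Call $s$ \emph{gapped} for $x$ if some sub-block of $I_s(x)$ misses $H$.
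Choose $x$ uniformly in $[0,2^{T+1})$, reveal its binary digits from the top,
and consider the scales in one residue class modulo $2a$. At each gapped
scale, the next $2a$ digits place $x$ in a sub-block that misses $H$ with
conditional probability at least $\gamma^2$. So the probability that $x$ lies
in $H$ and has at least $M$ gapped scales in this residue class is at most
$(1-\gamma^2)^M$. Take $M=\lceil\gamma^{-2}\ln(16aT)\rceil$. The number of
elements of $H$ with at least $2aM$ gapped scales is then at most
\[
2^{T+1}\cdot\frac{2a}{16aT}=\frac{2^T}{4T}\le\frac{|H|}{4}.
\]

Hence there is an $h_0\in H$ for which at most $2\gamma T+2aM$ scales are
late or gapped. Call the other scales \emph{good}. If $s$ is good, every
subinterval of $[h_0,h_0+\gamma2^s]$ of length at least $2\gamma^22^s$
contains a sub-block of $I_s(h_0)$, and so meets $H$.

Let $r=2/(1-5\gamma)$. For $j\ge0$, define the window
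$W_j=[h_0+(1-4\gamma)r^j,\ h_0+r^j]$, and let $s(j)$ be the integer with
$\gamma2^{s(j)-1}<r^j\le\gamma2^{s(j)}$. Since $r>2$, the numbers $s(j)$ are
distinct. At least $(T-2a)/\lg r-1$ of them are scales. The window $W_j$ has
length $4\gamma r^j>2\gamma^22^{s(j)}$, so it meets $H$ whenever $s(j)$ is a
good scale.

Pick one element of $H$ from each such window. Since
$(1-4\gamma)r^{j+1}>2r^j$, their distances from $h_0$ are positive integers,
each more than twice the one before. So~\eqref{eq:double} holds, with
\[
t\ge\frac{T-2a}{\lg r}-1-2\gamma T-2aM .
\]
As $a$ grows, $\lg r\to1$ and $\gamma\to0$. For fixed $a$ we have
$M=O(\log T)$. Choosing first $a$ and then $T_0$ large enough gives
$t\ge(1-\eps)T$.
\end{proof}

\end{document}
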